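# Causal inference for a factorial main effect when the additional factors are never recorded

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose one treatment is randomized, while $K$ other two-level treatments are assigned with unknown probabilities and never recorded. The difference in means is then generally biased for the factorial main effect. We show that, under additive effects, this bias can be estimated from the two arms alone, at every parameter value and without a model for the shape of the baseline outcomes. When the hidden factors are assigned independently, $O(K^2\log^2 K)$ cumulants suffice, whereas slight dependence among them requires at least $2^K$. With $N$ units, the minimax rate is $N^{-1/10}$ for one hidden factor. For $K$ hidden factors with a known common probability it is $N^{-1/(4K+4)}$, apart from finitely many probabilities.

## 1 Introduction

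Suppose that $N$ units are randomized between the two levels of a factor $A$. Each unit also receives one of two levels of a factor $B$, taking level $+1$ with an unknown probability $\pi_B$. The target is the main effect $\theta_A$, which weights the levels of $B$ equally (Dasgupta et al., 2015).

Pashley et al. (2022) call it *situation I* when nobody records $B$. They compute the bias of the difference in means, and note that this estimator appears to use all the available information. We ask whether it does. Under strict additivity, the benchmark for their variance formulas and simulations, it does not: the shapes of the two outcome distributions determine the bias.

Table 1 shows how faint this information can be. It describes two trials, each with twenty units. The outcome of a random control unit has the same distribution in both. The outcome of a random treated unit has the same first four moments in both. Yet the main effects differ. We will prove that, with one hidden factor, five moments always suffice.

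**Table 1.** Two strictly additive trials, with baseline outcomes $\epsilon_i$.

| | Trial 1 | Trial 2 |
|---|---|---|
| $\pi_B$ | $3/4$ | $3/5$ |
| $\epsilon_i$ | $2$ (12 units), $-3$ (8 units) | $1$ (15 units), $-3$ (5 units) |
| $Y_i(+1_A,+1_B),\ Y_i(+1_A,-1_B)$ | $\epsilon_i-1,\ \epsilon_i+3$ | $\epsilon_i-2,\ \epsilon_i+3$ |
| $Y_i(-1_A,+1_B),\ Y_i(-1_A,-1_B)$ | $\epsilon_i+1,\ \epsilon_i-3$ | $\epsilon_i+2,\ \epsilon_i-3$ |
| Treated moments 1 to 5 | $0,9,0,171,162$ | $0,9,0,171,-162$ |
| $\theta_A$ | $2$ | $1$ |

An unrecorded factor creates hidden versions of treatment (VanderWeele and Hernán, 2013). Yoshikawa and Kawano (2026) recover such versions with a mixture-of-experts model, and Feller et al. (2016) document how poorly causal mixture models behave when their components are close. Mixtures with components of unknown shape have been identified through symmetry or vanishing odd moments (Bordes et al., 2006; Dong and Lewbel, 2011). Closest to our identification argument, Hunter and Young (2012) and Kitamura and Laage (2018) use covariates and non-parallel regression functions. We assume no symmetry, separation or covariates.

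Minimax rates for mixtures with a specified kernel are known to depend on how many moments can be matched (Hardt and Price, 2015; Heinrich and Kahn, 2018; Wu and Yang, 2020). We use the same principle. However, $K$ hidden factors produce $2^K$ components, and the minimax rate for such a mixing distribution is $N^{-1/(2^{K+2}-2)}$ even with known Gaussian noise. We show that the factorial structure replaces this exponential dependence on $K$ by a polynomial one, with unknown noise.

We take up four questions: (i) is $\theta_A$ determined by the two arms, (ii) how does the difficulty grow with $K$, (iii) what is the best possible accuracy for one hidden factor, and (iv) what is gained from known probabilities or a few records?

Section 2 sets up the notation. Section 3 addresses (i)–(iii), and Section 4 addresses (iv). Section 5 discusses what remains open. The proofs are collected in the supplementary material.

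## 2 Notation

### 2.1 Potential outcomes and estimands

Let $\mathbf z\in\{-1,+1\}^K$ list the levels of the additional factors. Writing $\bar Y$ for an average over the $N$ units, the estimand is
$$\theta_A=2^{-K}\sum_{\mathbf z}\{\bar Y(+1_A,\mathbf z)-\bar Y(-1_A,\mathbf z)\}.$$
We assume
$$Y_i(+1_A,\mathbf z)=\epsilon_i+\theta_A+\sum_{j=1}^K x_jz_j,\qquad Y_i(-1_A,\mathbf z)=\epsilon_i+\sum_{j=1}^K y_jz_j. \tag{1}$$
For $K=1$ this is exactly strict additivity, and the interaction is $\theta_{AB}=x-y$. For $K>1$, each additional factor may interact with $A$ but not with the others.

The $\epsilon_i$ are fixed unknown numbers. To set the scale we require
$$|\theta_A|,\ |x_j|,\ |y_j|\le1,\qquad N^{-1}\sum_i e^{|\epsilon_i|}\le100. \tag{2}$$

### 2.2 Assignment mechanisms and observed outcomes

Factor $A$ is completely randomized, with at least $N/4$ units in each arm. Each unit independently receives a copy of a random vector $(B_1,\dots,B_K)$, independently of the assignment of $A$. Unless stated otherwise, the $B_j$ are independent, with $P(B_j=+1)=\pi_j$ and mean $m_j=2\pi_j-1$. Let $\mathcal P_\eta$ be the class of these mechanisms with every $\pi_j\in[\eta,1-\eta]$.

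We observe only each unit's level of $A$ and its outcome. For a class $\mathcal P$ of mechanisms, the *minimax error* $R_N(\mathcal P)$ is the infimum of the $r$ for which some estimator satisfies
$$P(|\widehat\theta-\theta_A|\le r)\ge3/4$$
for all populations obeying (1)–(2) and all mechanisms in $\mathcal P$. The probability is over the assignments.

Let $G_+$ and $G_-$ be the distributions of the outcome of a random unit in each arm. These are the laws of $\epsilon+\theta_A+\sum x_jB_j$ and $\epsilon+\sum y_jB_j$, where $\epsilon$ is an independent draw from $\epsilon_1,\dots,\epsilon_N$.

Let $\Delta_k$ be the $k$th cumulant of $G_+$ minus that of $G_-$. Let $\kappa_k(m)$ be the $k$th cumulant of a $\pm1$ variable with mean $m$, so that $\kappa_1=m$ and $\kappa_{k+1}=(1-m^2)\,d\kappa_k/dm$. The baseline cancels, leaving
$$\Delta_1=\theta_A+b,\qquad b=\sum_jm_j(x_j-y_j),\qquad \Delta_k=\sum_j\kappa_k(m_j)(x_j^k-y_j^k)\quad(k\ge2). \tag{3}$$
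Thus $b$ is the bias of the difference in means $\widehat\theta_{A,1}$.

Write $\vartheta=(m_j,x_j,y_j)_{j\le K}$, and use primes for a second parameter value. Define
$$d_L=\max_{2\le k\le L}|\Delta_k-\Delta_k'|.$$
Positive constants $c,C$ never depend on $N$, and $\asymp$ denotes equality up to such constants.

## 3 Inference on the main effect of factor $A$ when the assignment probabilities are unknown

We first show that the two arms determine the estimand.

**Proposition 1 (Identification).** *Let $\epsilon$ have any distribution, and let $(B_1,\dots,B_K)$ have any distribution with full support. Then $(G_+,G_-)$ determines $\theta_A$.*

*Remark 1 (Role of the assumptions).* Neither restriction in (1) can simply be dropped. In both examples below, all control outcomes are zero and the two cases have the same $G_+$.

- *Nonconstant effects.* Take $K=1$ and $\pi_B=2/3$. Treated outcomes $1\{z_1=1\}$ give $\theta_A=1/2$. Treated outcomes equal to $1$ for two thirds of the units and $0$ for the rest give $\theta_A=2/3$.
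- *Interacting hidden factors.* Treated outcomes $1\{z_1=z_2=1\}$ with $\pi_1\pi_2=1/2$ give $\theta_A=1/4$. Treated outcomes $1\{z_1=1\}$ with $\pi_1=1/2$ give $\theta_A=1/2$.

### 3.1 Point and interval estimation

Fix $L$, and compute $\widehat\Delta_k$ from the empirical distributions of the two arms. For a tolerance $\tau$, let $\mathcal B$ be the set of values $b(\vartheta)$ over all permitted $\vartheta$ satisfying
$$\max_{2\le k\le L}|\Delta_k(\vartheta)-\widehat\Delta_k|\le\tau.$$
If there are none, set $\mathcal B=\{0\}$. Let $\widehat b$ be an element of $\mathcal B$ closest to zero. Our estimator and interval are
$$\widehat\theta_A=\widehat\theta_{A,1}-\widehat b,\qquad \big[\widehat\theta_{A,1}-\max\mathcal B-\tau,\ \ \widehat\theta_{A,1}-\min\mathcal B+\tau\big]. \tag{4}$$
Their accuracy depends on an inequality of the form
$$|b-b'|^L\le\Gamma\, d_L\quad\text{for all permitted }\vartheta,\vartheta'. \tag{5}$$

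**Proposition 2 (Coverage and accuracy).** *For $\alpha\in(0,1)$ there is $C_0=C_0(K,L,\alpha)$ such that, with $\tau=C_0N^{-1/2}$, the following holds with probability at least $1-\alpha$. The interval in (4) covers $\theta_A$, and $|\widehat b|\le|b|$. If (5) holds, the estimation error and the interval length are both at most $2\tau+(2\Gamma\tau)^{1/L}$.*

### 3.2 Any number of additional factors

The next result shows that $L$ can be far smaller than the number of hidden treatment combinations.

**Theorem 1 (Polynomially many cumulants suffice).** *Fix $0<\eta<1/2$. For every $K$ there is $L\le C_\eta K^2\log^2(2K)$ such that (5) holds for the class $\mathcal P_\eta$. Moreover,*
$$cN^{-1/(8K+2)}\le R_N(\mathcal P_\eta)\le CN^{-1/(2L)}.$$
*The constants $\Gamma,c,C$ depend only on $K$ and $\eta$.*

The theorem allows zero effects, equal effects and effects of very different sizes. Its polynomial exponent does require independent assignment.

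**Proposition 3 (Dependent assignment).** *Let $\mathcal P$ be any neighborhood of the uniform distribution among all distributions on $\{-1,+1\}^K$. Then (5) fails for $L<2^K$, and*
$$R_N(\mathcal P)\ge cN^{-1/2^{K+1}}.$$

### 3.3 One additional factor

For $K=1$ we can find the exact rate, including the cost of a rarely used level. Put $v=4\pi_B(1-\pi_B)$ and $\rho=(x^2+xy+y^2)^{1/2}$.

**Theorem 2 (Minimax error for one factor).** *Let $K=1$.*

*(a) If $|b'|\le|b|$, then $v\rho^2|b-b'|^3\le Cd_5$, with $C$ absolute.*

*(b) For $0<\eta\le1/5$, with absolute constants,*
$$R_N(\mathcal P_\eta)\asymp\min\{1,(\eta^2N)^{-1/10}\}.$$

*(c) Fix $\vartheta$ and use (4) with $L=5$. With probability at least $1-\alpha$, the error is $O(N^{-1/2})$ if $b=0$ or $xy\neq0$, and $O(N^{-1/6})$ otherwise.*

*Remark 2 (A diagnostic for bias).* For $K=1$, (3) gives $\Delta_3=-2v\rho^2b$. Under strict additivity, the difference in means is therefore unbiased exactly when $G_+$ and $G_-$ have equal third central moments. Otherwise its bias has the sign opposite to $\Delta_3$.

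## 4 Inference on the main effect of factor $A$ when some assignment information is available

Suppose first that all additional factors were assigned with the same known probability $\pi_B$, but the allocations were lost. If $\pi_B=1/2$ there is no bias to correct. Otherwise the problem remains hard.

**Theorem 3 (Known probability).** *Let $\mathcal P$ consist of the single mechanism with every $\pi_j=\pi_B$, and let $m=2\pi_B-1$.*

*(a) If $\kappa_k(m)\ne0$ for $2\le k\le2K+2$, which excludes finitely many $\pi_B$, then*
$$R_N(\mathcal P)\asymp N^{-1/(4K+4)}.$$

*(b) For $K=1$, the excluded values in $(0,1)$ are $1/2$ and $(3\pm\sqrt3)/6$. At the latter two, $R_N(\mathcal P)\asymp N^{-1/10}$.*

*Remark 3 (Source of the exponent).* The upper bound in (a) is a quantitative form of a theorem of Nørsett and Wolfbrandt (1977). They show that a rational function with real poles and numerator of degree $n$ approximates the exponential to order at most $n+1$.

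Pashley et al. also mention that the allocation may be partly known. The following result gives the value of such records.

**Proposition 4 (Partial records).** *Let $K=1$ and fix $0<\eta\le1/5$. Suppose $B$ is recorded for an independent simple random sample of $N_0$ units, $1\le N_0\le N$. The minimax error over $\mathcal P_\eta$ is then of order $\min\{N_0^{-1/2},N^{-1/10}\}$.*

## 5 Discussion

Under additivity, failing to record the additional factors does not prevent consistent estimation of the main effect. The cost is nevertheless severe. With one hidden factor, $N$ units without records are worth about $N^{1/5}$ units with records in the worst case. This quantifies the advice of Pashley et al. to record the allocation.

Our rates are exact for one factor, and for any number of factors under the conditions of Theorem 3. For $K\ge2$ with unknown probabilities we have not found the exact exponent. The smallest $L$ in (5) lies between $4K+1$ and $O(K^2\log^2K)$. We have not optimized constants or studied the computation of (4).

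# Supplementary Material

## A Identification, sampling error and a general lower bound

### Proof of Proposition 1

We use the cross-relation of blind channel identification (Xu et al., 1995). Let $X_+=\theta_A+\sum x_jB_j$ and $X_-=\sum y_jB_j$, and suppose two specifications give the same $G_\pm$.

Characteristic functions do not vanish near zero, so $\varphi_{X_+}\varphi_{X_-'}=\varphi_{X_+'}\varphi_{X_-}$ there. Both sides are entire. Hence the independent sums $X_++X_-'$ and $X_+'+X_-$ have the same law. The midpoints of their ranges are $\theta_A$ and $\theta_A'$. ∎

### Proof of Proposition 2

The average of $(Y_i^{\rm obs})^k$ in an arm is unbiased for the $k$th moment of the corresponding $G_\pm$. Given all the hidden assignments, it is the mean of a simple random sample, and its conditional mean is an average of $N$ independent terms. By (2), both components of its variance are $O(1/N)$.

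Cumulants are polynomials in moments. Chebyshev's inequality therefore gives $\max_{k\le L}|\widehat\Delta_k-\Delta_k|\le\tau$ with probability at least $1-\alpha$, for suitable $C_0$.

On this event $b\in\mathcal B$ and $|\widehat\theta_{A,1}-\theta_A-b|\le\tau$. Any two parameter values used to form $\mathcal B$ have $d_L\le2\tau$. The claims follow. ∎

### A two-point bound

The next lemma adapts the usual moment-matching argument (Wu and Yang, 2020) to a finite population. It allows dependent $B_j$. Put
$$U_+=\sum x_j(B_j-m_j),\qquad U_-=\sum y_j(B_j-m_j),$$
and form the independent sums $S=U_++U_-'$ and $S'=U_+'+U_-$.

**Lemma 1.** *Let $L\ge2$. Suppose two specifications with mechanisms in $\mathcal P$ and coefficients in $[-1,1]$ have $\Delta_k=\Delta_k'$ for $2\le k<L$. If $ES^2,ES'^2\le V$, then*
$$R_N(\mathcal P)\ge c_{K,L}\,|b-b'|\min\{1,(V^2N)^{-1/(2L)}\}.$$

*Proof.* Let $0<s\le1/(4K)$ and let $Z$ be standard normal. Under the first hypothesis, use the first mechanism, coefficients $sx_j,sy_j$ and main effect $-sb$. Draw the $\epsilon_i$ independently from the law of
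$$Z+sU_-'-s\sum m_jy_j.$$
Define the second hypothesis by exchanging primed and unprimed quantities. Since $Ee^{|\epsilon_i|}\le Ee^{|Z|+1}<9$, condition (2) fails with probability at most $0.09$.

Given the assignment of $A$, the outcomes are independent. Control outcomes have the law of $Z+sU_-+sU_-'$ under both hypotheses. Treated outcomes have the laws of $Z+sS$ and $Z+sS'$, with densities $f_1$ and $f_2$.

The moments of $S$ and $S'$ agree below order $L$. Their absolute moments of order $k\ge2$ are at most $V(4K)^{k-2}$. Jensen's inequality gives $f_2\ge e^{-1/2}\phi$, where $\phi$ is the normal density. Expanding in Hermite polynomials,
$$\int\frac{(f_1-f_2)^2}{f_2}\le e^{1/2}\sum_{k\ge L}\frac{s^{2k}(ES^k-ES'^k)^2}{k!}\le C_{K,L}V^2s^{2L}.$$

The Kullback–Leibler divergence between the two data distributions is thus at most $CNV^2s^{2L}$. Take $s=c\min\{1,(V^2N)^{-1/(2L)}\}$, with $c$ so small that their total variation distance is at most $0.1$.

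Suppose an estimator achieved a radius $r<s|b-b'|/2$. It would fall in two disjoint intervals, each with probability at least $0.75-0.09$ under the respective hypothesis. The total variation distance would then be at least $0.32$, a contradiction. ∎

## B Proof of results in Section 3.2

### Proof of Theorem 1: upper bound

By Proposition 2, it suffices to prove (5). We express cumulants as power sums over arithmetic progressions in the complex plane. These are the progressions of poles that Fefferman (1994) used to identify neural networks. We then isolate part of the sum with an auxiliary polynomial, in the spirit of Turán (1984). The difficulty is that progressions may overlap, nearly cancel, or have very different scales.

**Step 1: power sums.** Write $m=\tanh h$, so that $|h|\le H$ for some $H=H(\eta)$. To a pair $(m,x)$ with $x\neq0$ attach the *atom*
$$(\xi,\omega)=\Big(-\frac hx,\ \frac{\pi}{2|x|}\Big),\qquad\text{so that }\omega\ge1,\quad|\xi|\le H\omega.$$
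The moment generating function $\cosh(h+xt)/\cosh h$ has its zeros at $\xi+il\omega$, for odd integers $l$. Hadamard's factorization gives
$$\kappa_k(m)x^k=-(k-1)!\sum_{l\text{ odd}}(\xi+il\omega)^{-k},\qquad k\ge2. \tag{6}$$
Also $mx=f_0(\xi,\omega)$, where $f_0=-\frac{\pi}{2\omega}\tanh\frac{\pi\xi}{2\omega}$.

Let $\mu$ put mass $+1$ at the atoms of the nonzero $x_j,y_j'$, and mass $-1$ at those of the nonzero $y_j,x_j'$. There are at most $n=4K$ atoms, counted with repetition, and $b-b'=\int f_0\,d\mu$.

For $F(z)=\sum_{k=2}^Lc_kz^{-k}$ with complex coefficients, put $F^\#(r)=\sum|c_k|r^{-k}$. By (3) and (6),
$$\Big|\sum_{l\text{ odd}}\int F(\xi+il\omega)\,d\mu\Big|\le d_L\,F^\#(1). \tag{7}$$

Consider the first $3n$ primes exceeding $10H+2$, and let $M$ be twice the largest. Then $n\le M\le C_\eta n\log n$. Set
$$\gamma=\frac1{10nM^2},\qquad k_0=\lceil C_1nM\log M\rceil,\qquad L=k_0+nM,$$
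where $C_1=C_1(\eta)$ is chosen in Step 5. This $L$ has the stated size.

We write $X\preceq Y$ if $X\le M^{CnM}Y$, with $C$ depending on $\eta$ but **not** on $C_1$.

**Step 2: groups.** Sort the atoms by $\log\omega$, and cut the list at every gap larger than $\gamma$. Each resulting group $g$ has width at most $n\gamma$. Let $\mu_g$ be its part of $\mu$, let $\omega_g$ be its smallest $\omega$, and put
$$e_g=\max_{0\le j_1,j_2<n}\Big|\int(\xi/\omega_g)^{j_1}(\omega/\omega_g)^{j_2}\,d\mu_g\Big|.$$
The group lies in the rectangle $\omega_g([-2H,2H]\times[1,2])$. For $f$ smooth on that rectangle,
$$\Big|\int f\,d\mu_g\Big|\preceq e_g\max_{j_1,j_2<n}\ \sup\ \omega_g^{j_1+j_2}\big|\partial_\xi^{j_1}\partial_\omega^{j_2}f\big|. \tag{8}$$
To see this, rescale by $\omega_g$ and replace $f$ by its tensor-product Newton interpolant at the coordinates of the atoms. The divided differences are bounded by the derivatives, by the Hermite–Genocchi formula. The Newton basis polynomials have absolute coefficient sums at most $C_\eta^n$.

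Since $f_0$ is homogeneous of degree $-1$, (8) gives $|b-b'|\le C_{K,\eta}\max_ge_g/\omega_g$. Also $e_g\le C_{K,\eta}$. It is therefore enough to prove
$$e_g\,\omega_g^{-L}\le C_{K,\eta}\,d_L\quad\text{for every }g. \tag{9}$$

Index the atoms by $a$ and define the weight
$$\Phi(r)=r^{-k_0}\prod_a(r^{-1}+\omega_a^{-1})^M.$$
Choose a group maximizing $e_g\Phi(\omega_g)$, and mark its quantities with a star. Let $n_*$ be its number of atoms. We may assume $e_*>0$, since otherwise (9) is trivial.

**Step 3: choice of a prime.** Say that atom $a$ *spoils* one of our primes $p$ if
$$\Big|\log\frac{l\omega_a}{p\omega_*}\Big|\le2n\gamma\quad\text{for some odd }l\ne p\text{ with }0<l<2p.$$
An atom spoils at most one prime. Indeed, if it spoiled $p_1\ne p_2$ through $l_1,l_2$, then
$$\Big|\log\frac{l_1p_2}{l_2p_1}\Big|\le4n\gamma<M^{-2}.$$
Both integers are at most $M^2$, so they are equal. Then $p_1$ divides $l_1$, which is impossible.

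At least $2n$ primes are therefore unspoiled. Let $(j_1,j_2)$ attain $e_*$, and put $d=j_1+j_2\le2n-2$. The quantity
$$T(p)=\int\big((\xi+ip\omega)/\omega_*\big)^d\,d\mu_*$$
is a polynomial in $p$ of degree at most $d$, with a coefficient of modulus at least $e_*$. Lagrange interpolation at $2n-1$ unspoiled primes shows that one of them satisfies
$$e_*\preceq|T(p)|. \tag{10}$$
Fix this $p$. Call the points $\xi_a+ip\omega_a$ of the starred group the *targets*.

**Step 4: the auxiliary function.** For each atom $a$, list the points $\xi_a+il\omega_a$ with $l$ odd and $|l|<2p$, omitting $l=p$ if $a$ is starred. Pad the list with copies of $\xi_a-i\omega_a$ to length $M$, or to length $M-1$ if $a$ is starred. Define
$$E(z)=z^{-k_0}\prod_a\ \prod_{\nu\in\text{list}(a)}(z^{-1}-\nu^{-1}).$$

Let $z$ lie in the convex hull of the targets. Every listed $\nu$ either has negative imaginary part or satisfies $|\log(\operatorname{Im}\nu/\operatorname{Im}z)|\ge\gamma$. For $l=p$ this follows from the gaps between groups. For other positive $l$ it holds because $p$ is unspoiled. In all cases $|z-\nu|\ge\gamma\omega_*$.

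On the $(\gamma\omega_*/2)$-neighborhood $\Omega$ of the hull we have $|z|\le1.2p\omega_*$, because $p>10H$. There,
$$|z|+|\nu|\le2|z|+|z-\nu|\le(5M/\gamma)|z-\nu|.$$
Since $\omega_a\le|\nu|\le2M\omega_a$, this gives $|z^{-1}-\nu^{-1}|\ge M^{-C}(\omega_*^{-1}+\omega_a^{-1})$. Hence
$$\sup_\Omega|1/E|\preceq(1.2p\omega_*)^{k_0}\prod_a(\omega_*^{-1}+\omega_a^{-1})^{-|\text{list}(a)|}. \tag{11}$$

Let $\Lambda$ be the polynomial of degree less than $n_*$ for which $\Lambda(z/\omega_*)$ interpolates $(z/\omega_*)^{d+n_*-1}/E(z)$ at the targets, with multiplicity. Newton's formula and Cauchy's estimates on $\Omega$ show that its absolute coefficient sum is $\preceq\sup_\Omega|1/E|$. Put
$$F(z)=E(z)\,(\omega_*/z)^{n_*-1}\Lambda(z/\omega_*).$$
This function involves only powers $z^{-k}$ with $k_0\le k\le L$. It vanishes at every listed point and equals $(z/\omega_*)^d$ at the targets.

For $r>0$ and $t\ge1$, (11) gives
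$$F^\#(tr)\preceq\Big(\frac{1.2p\omega_*}{tr}\Big)^{k_0}\Big(1+\frac{\omega_*}r\Big)^{n_*}\prod_a\Big(\frac{r^{-1}+\omega_a^{-1}}{\omega_*^{-1}+\omega_a^{-1}}\Big)^{|\text{list}(a)|}.$$
For a starred atom, the ratio inside the product is at least $(1+\omega_*/r)/4$. So the middle factor is absorbed by raising the starred exponents from $M-1$ to $M$, and
$$F^\#(tr)\preceq(1.2p/t)^{k_0}\,\Phi(r)/\Phi(\omega_*). \tag{12}$$

**Step 5: the remaining terms.** In (7), the terms with $|l|<2p$ sum to exactly $T(p)$.

For $|l|>2p$, apply (8) to $F(\xi+il\omega)$. On the rectangle of group $g$ we have $|\xi+il\omega|\ge|l|\omega_g$, and in general
$$|F^{(j)}(z)|\le(L+j)^j|z|^{-j}F^\#(|z|).$$
By (12) and the choice of the starred group,
$$\Big|\int F(\xi+il\omega)\,d\mu_g\Big|\preceq(L+2n)^{2n}e_gF^\#(|l|\omega_g)\preceq(L+2n)^{2n}(1.2p/|l|)^{k_0}e_*.$$
The sum over all groups and all $|l|>2p$ is therefore $\preceq(L+2n)^{2n}(0.6)^{k_0}e_*$.

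By (10), a sufficiently large $C_1(\eta)$ makes this sum at most $|T(p)|/2$. Then (7) gives $e_*\preceq d_LF^\#(1)$. Using (12) with $t=r=1$, together with $\Phi(1)\le2^{nM}$, we obtain
$$e_*\Phi(\omega_*)\le C_{K,\eta}\,d_L.$$
Finally, $e_g\omega_g^{-L}\le e_g\Phi(\omega_g)\le e_*\Phi(\omega_*)$ for every $g$. This proves (9). ∎

### Proof of Theorem 1: lower bound

Take $y_j=-x_j$, so that every even-order $\Delta_k$ vanishes. Consider the map
$$(m_j,x_j)_{j\le K}\longmapsto\tfrac12(b,\Delta_3,\dots,\Delta_{4K-1})=\Big(\sum_j\kappa_{2k+1}(m_j)x_j^{2k+1}\Big)_{k=0}^{2K-1}.$$
Evaluate its Jacobian at $m_j=t$ and distinct $x_j\in(0,1)$. Divide the $x_j$-columns by $t$. Divide row $k$ by $\kappa_{2k+2}(0)$, which is nonzero by (6).

As $t\to0$, the columns tend to $(x_j^{2k+1})_k$ and $((2k+1)x_j^{2k})_k$. The limit is nonsingular, because a nonzero odd polynomial of degree at most $4K-1$ cannot have double zeros at all the $\pm x_j$.

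The map is thus locally invertible for small $t\ne0$. So two permitted parameter values share $\Delta_2,\dots,\Delta_{4K}$ but have different $b$. Apply Lemma 1 with $L=4K+1$. ∎

### Proof of Proposition 3

Take $y_j=y_j'=0$ and $x_j=x_j'=2^{-j}$. Then $\sum x_jB_j$ has $J=2^K$ distinct values $t_1,\dots,t_J$. Let $\ell_1,\dots,\ell_J$ be their Lagrange basis polynomials.

Compare the uniform mechanism with the one giving $t_i$ probability $J^{-1}\sum_j\ell_i(t_j+s)$. For a small fixed $s\neq0$, the latter belongs to $\mathcal P$. Through order $J-1$, its moments are those of the uniform law shifted by $s$. Hence $b'-b=s$, while $\Delta_k=\Delta_k'$ for $2\le k<J$. Apply Lemma 1 with $L=J$. ∎

## C Proof of results in Section 3.3

### Proof of Theorem 2(a)

Put $u=(x+y)/2$, $w=(x-y)/2$, $\beta=b/2=mw$ and $\delta=d_5$. Then $\rho^2=3u^2+w^2\le3$, and (3) gives
$$P:=\Delta_2/4=vuw,\qquad Q:=-\Delta_3/4=v\rho^2\beta,$$
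$$\Delta_4/16=v(3m^2-1)uw(u^2+w^2),$$
$$\Delta_5/16=vm(2-3m^2)w(5u^4+10u^2w^2+w^4).$$

The case $\beta=0$ is trivial. Changing the signs of both $m$ and $m'$ if necessary, assume $\beta>0$. If $\delta\ge Q/10$, then $v\rho^2|\beta-\beta'|^3\le8Q\le80\delta$. So assume $\delta<Q/10$, which makes $Q'$ and $\beta'$ positive.

**Step 1: new coordinates.** Let $a=vw^2$ and $D=(a^2+3P^2)^{1/2}=v|w|\rho$. Substitution shows that $\beta$, $\Delta_4/16$ and $\Delta_5/16$ are the following functions of $(a,P,Q)$:
$$F_0=\frac{Qa}{D^2},\qquad F_4=P(a^2+P^2)\Big(\frac{2Q^2}{D^4}-\frac1a\Big),$$
$$F_5=Q(a^4+10a^2P^2+5P^4)\Big(\frac2{aD^2}-\frac{Q^2}{D^6}\Big).$$
Note that $Q/D=|m|\rho\le\sqrt3$ and $D^2/a=v\rho^2\le3$.

**Step 2: matching two cumulants.** Hold $a$ fixed and move $(P,Q)$ along the segment to $(P',Q')$. Then $Q$ changes by at most $10\%$ and $D$ by at most $30\%$.

By homogeneity in $(a,P)$, the partial derivatives of $F_4$ and $F_5$ in $P$ and $Q$ are bounded by polynomials in $Q/D$ and $D^2/a$. So $F_4$ and $F_5$ change by at most $C\delta$.

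The value $\tilde\beta=F_0(a,P',Q')$ satisfies $0<\tilde\beta\le3\beta$ and $|\tilde\beta-\beta|\le C\beta\delta/Q$. In particular,
$$v\rho^2|\tilde\beta-\beta|^3\le C\delta. \tag{13}$$

**Step 3: monotonicity.** From now on write $P,Q$ for $P',Q'$. Regard the $F_k$ as functions of their first argument $t$, on the interval $J$ between $a$ and $a'$. By Step 2, the endpoint values of $F_4$ differ by at most $C\delta$, as do those of $F_5$. Also $Q/D\le C$ at both endpoints.

With $D^2=t^2+3P^2$, differentiation gives
$$\dot F_4=-P(t^2-P^2)\Big(\frac1{t^2}+\frac{4tQ^2}{D^6}\Big),$$
$$\dot F_5=2Q(t^2-P^2)\Big(\frac{t^4+15P^4}{t^2D^4}+\frac{tQ^2(t^2+15P^2)}{D^8}\Big).$$
For $P\ne0$ these combine to
$$\dot F_5+\frac{2Q}P\dot F_4=-6Q(t^2-P^2)^2\Big(\frac{2P^2}{t^2D^4}+\frac{tQ^2}{D^8}\Big).$$

Let $\chi=(t^2-P^2)/D^2$. If $\min J\ge|P|$, then $0\le\chi\le1$ on $J$ and $\dot F_5\ge2\chi^2Q^3t/D^4$. Otherwise $D\le2|P|$ at the left endpoint, so $Q/|P|\le C$ and we integrate the combination instead. In both cases,
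$$\int_J\chi^2\,\frac{Q^3t}{D^4}\,dt\le C\delta. \tag{14}$$

**Step 4: return to the bias.** We have $|\dot F_0|\le Q/D^2$. With $\lambda=4|P|/Q$,
$$|1-\lambda F_0|=\frac{\big|(t-|P|)(t-3|P|)\big|}{D^2}\le3|\chi|.$$
Let $\beta_1\le\beta_2$ be $\beta',\tilde\beta$ in increasing order. Substituting $s=F_0(t)$ in (14) gives
$$Q\int_{\beta_1}^{\beta_2}s(1-\lambda s)^2\,ds\le C\delta.$$

On the upper half $I$ of $[\beta_1,\beta_2]$ we have $s\ge\beta_2/2$. Minimizing over $\lambda$ gives $\int_I(1-\lambda s)^2ds\ge|I|^3/(12\beta_2^2)$. The integral above is therefore at least $(\beta_2-\beta_1)^3/(192\beta_2)$.

Since $\beta_2\le3\beta$ and $Q\ge0.9v\rho^2\beta$, we obtain $v\rho^2|\tilde\beta-\beta'|^3\le C\delta$. Together with (13), this proves (a). ∎

### Proof of Theorem 2(b)

Label two parameter values so that $|b'|\le|b|$. Then $|b-b'|\le4\rho$ and $v\ge2\eta$. So (a) gives (5) with $L=5$ and $\Gamma=C/\eta$. Proposition 2 and the trivial estimator $0$ give the upper bound.

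For the lower bound take $\pi_B=1-\eta$, $\pi_B'=1-2\eta$, $x=-y=1/2$ and $x'=-y'=w'$, where
$$8w'^3=\frac{vm}{v'm'}=\frac{1-\eta}{2(1-4\eta)}\le2.$$
Then $\Delta_2,\Delta_3,\Delta_4$ agree. Also $b=m\ge3/5$, and
$$\Big(\frac{b'}{b}\Big)^3=\frac{m'^2v}{m^2v'}\le\frac23.$$
Thus $|b-b'|$ exceeds an absolute positive constant. Apply Lemma 1 with $L=5$ and $V=9\eta$. ∎

### Proof of Theorem 2(c)

Work on the event in Proposition 2, and let $\vartheta'$ attain $\widehat b$. Then $\delta\le2\tau$ and $|b'|\le|b|$. If $b=0$, then $\widehat b=0$. If $b\ne0$, part (a) gives error $O(N^{-1/6})$.

If also $xy\ne0$, then $a^2-P^2=-v^2w^2xy\neq0$ at the true parameter. For small $\delta$, the integrand in (14) is then bounded away from zero on a fixed neighborhood of $a$. Hence $|a-a'|=O(\delta)$, and smoothness of $F_0$ gives $|b-b'|=O(\delta)$. ∎

## D Proof of results in Section 4

For $\mathbf a\in\mathbb R^n$, write $p_k(\mathbf a)=\sum_ia_i^k$.

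**Lemma 2.** *Let $n\ge2$. For $\mathbf a,\mathbf a'\in[-1,1]^n$, put $\sigma_k=p_k(\mathbf a')-p_k(\mathbf a)$. Then*
$$|\sigma_1|^{n+2}\le C_n\max_{2\le k\le n+2}|\sigma_k|.$$
*Moreover, some pair has $\sigma_1\ne0$ and $\sigma_2=\dots=\sigma_{n+1}=0$.*

*Proof.* Assume $\sigma_1\ne0$, and call the maximum $\delta$. As power series,
$$e^{\sigma_1t}\prod_i(1-a_i't)=\prod_i(1-a_it)\,\exp\Big(-\sum_{k\ge2}\frac{\sigma_kt^k}k\Big).$$
On the right, the coefficients of $t^{n+1}$ and $t^{n+2}$ are $O(\delta)$. On the left, the coefficient of $t^k$ is $\sigma_1^kq_k(0)/k!$, where
$$q(t)=\prod_i(1-a_i't/\sigma_1),\qquad q_k=(1+d/dt)^kq.$$

Let $q$ be any nonzero polynomial of degree at most $n$ with only real roots. Apply Rolle's theorem to $e^tq(t)$, including its zero at $-\infty$. It shows that $1+d/dt$ keeps all roots real, lowers each existing multiplicity by one, and creates only simple new roots. Hence $q_{n+1}$ has no multiple root, and $q_{n+1}(0)$ and $q_{n+2}(0)$ cannot both vanish.

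By Hurwitz's theorem, such polynomials with unit coefficient norm form a compact set. Therefore
$$\max\{|q_{n+1}(0)|,|q_{n+2}(0)|\}\ge c_n|q(0)|.$$
For our $q$ we have $q(0)=1$ and $|\sigma_1|\le2n$, so the inequality follows.

For the second claim, start from distinct $a_1,\dots,a_{n-1}\in(0,1)$ and $a_n=0$. The implicit function theorem gives a curve $\mathbf a(t)$ with $a_n=t$ along which $p_2,\dots,p_n$ are constant. Evaluate $\sum_if(a_i)\dot a_i$ for
$$f(z)=z\prod_{i<n}(z-a_i)\quad\text{and}\quad f(z)=\prod_{i<n}(1-z/a_i).$$
This yields
$$\dot p_{n+1}=(n+1)\,t\prod_{i<n}(t-a_i),\qquad\dot p_1=\prod_{i<n}(1-t/a_i).$$
So $p_{n+1}$ has a strict local extremum at $t=0$, while $p_1$ is strictly increasing there. Choose two points on opposite sides of zero with equal $p_{n+1}$. ∎

### Proof of Theorem 3

Put $n=2K$, $\mathbf a=(\mathbf x,\mathbf y')$ and $\mathbf a'=(\mathbf x',\mathbf y)$. By (3),
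$$b'-b=m\sigma_1,\qquad\Delta_k'-\Delta_k=\kappa_k(m)\sigma_k.$$
In case (a), Lemma 2 gives (5) with $L=2K+2$, and Proposition 2 gives the upper bound. Since $\kappa_3(m)\ne0$ implies $m\ne0$, the pair in Lemma 2 has $b\ne b'$. Lemma 1 with the same $L$ gives the lower bound.

For (b), note that $\kappa_3=-2mv$ and $\kappa_4=2v(3m^2-1)$. When $m^2=1/3$, the pair in Lemma 2 also matches $\Delta_4$, so Lemma 1 applies with $L=5$. Theorem 2 supplies the upper bound. ∎

### Proof of Proposition 4

The upper bound $N^{-1/10}$ comes from Theorem 2. For large $N_0$, each of the four treatment combinations contains at least $cN_0$ recorded units with probability at least $0.9$. Given these counts, each cell is a simple random sample of the population. By Chebyshev's inequality, the factorial contrast of the four cell means then has error $O(N_0^{-1/2})$ with overall probability at least $3/4$. For bounded $N_0$, the estimator $0$ achieves this order.

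For the lower bound, repeat the proof of Lemma 1 with the pair from Theorem 3(b). Its common probability $(3+\sqrt3)/6$ lies in $[\eta,1-\eta]$, so the recorded levels have the same law under both hypotheses.

Given its two levels, a recorded unit's outcome is a standard normal plus an independent shift bounded by $Cs$. By convexity, it contributes at most $Cs^2$ to the Kullback–Leibler divergence. The total divergence is thus at most $C(N_0s^2+Ns^{10})$. Taking $s=c\min\{N_0^{-1/2},N^{-1/10}\}$ completes the proof. ∎
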